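\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}

\DeclareMathOperator{\Trace}{Trace}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\Cm}{\mathsf{C}}
\newcommand{\tr}{^{\intercal}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\ib}{\bar\imath}
\newcommand{\jb}{\bar\jmath}
\newcommand{\kb}{\bar k}
\newcommand{\fmt}[3]{{#1}{\times}{#2}{\times}{#3}}
\newcommand{\FMM}[4]{\langle\fmt{#1}{#2}{#3}{:}{#4}\rangle}

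\title{A non-commutative algorithm for multiplying $\ell{\times}m$ by $m{\times}n$ matrices\\
using $\ell mn-\lceil(\ell-1)(m-1)(n-1)/2\rceil$ multiplications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In small dimensions, most of the shortest known non-commutative matrix multiplication algorithms come from computer searches that treat one format at a time.
Such searches reached $93$ multiplications for $5{\times}5$ matrices and $153$ for $6{\times}6$ matrices~\cite{MP}.
For $7{\times}7$ matrices, the best counts known to us are $250$ in characteristic zero~\cite{Sed7} and $245$ in characteristic~$2$~\cite{MGLM}.

We give a closed formula that multiplies an $\ell{\times}m$ matrix by an $m{\times}n$ matrix with $\ell mn-\lceil(\ell-1)(m-1)(n-1)/2\rceil$ multiplications, for all $\ell,m,n\geq1$.
Its coefficients are $0$ and $\pm1$, so it is valid over every ring.
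For square matrices of sizes $2$, $3$, $5$ and $6$ it gives the known counts $7$, $23$, $93$ and $153$.
For sizes $7$, $9$, $10$ and $11$ it gives the new bounds $235$, $473$, $635$ and $831$.
It also improves many rectangular formats, although it is not the best algorithm in every format.
In the square case we provide a straight-line program with four additions per multiplication, up to $O(n^2)$ further additions.

When $n$ is even and $n/2$ is a multiple of both $\ell+1$ and $m+1$, a periodic variant needs only $\ell mn-(\ell-1)(m-1)n/2$ multiplications over any ring containing an inverse of~$2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Strassen multiplied $2{\times}2$ matrices with $7$ multiplications~\cite{Strassen} and Laderman multiplied $3{\times}3$ matrices with~$23$~\cite{Laderman}.
For slightly larger sizes, recent progress is due to machine learning~\cite{Fawzi,AlphaEvolve} and to random walks in flip graphs~\cite{MP,KW,Per1,Per2,MGLM}.
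These methods return a list of coefficients for one format and over one ring.

Dumas, Pernet and Sedoglavic~\cite{DPS} showed what can be gained by understanding such a list.
They rebuilt the complex $48$-multiplication algorithm of~\cite{AlphaEvolve} from two rank-one tensors and a finite group, and deduced a rational algorithm.
They also noted that the origin of the structure seen in the known decompositions is not understood.
Their description is specific to $4{\times}4$ matrices, and the orbit they study contains no algorithm with integer coefficients~\cite{MSY}.

We present here a structural description that applies to all formats and all rings.
Let
\begin{equation}\label{eq:rho}
\rho(\ell,m,n)=\ell mn-\left\lceil\frac{(\ell-1)(m-1)(n-1)}{2}\right\rceil .
\end{equation}
Our main result, Theorem~\ref{thm:main}, is an explicit algorithm with $\rho(\ell,m,n)$ multiplications and coefficients in $\{-1,0,1\}$.
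Its products are indexed by the points of one colour in a three-dimensional checkerboard.
The proof is elementary and involves no computer calculation.

\begin{table}[ht]
\centering
\begin{tabular}{lrl}
format & $\rho$ & same count in\\ \hline
$\fmt222$ & 7 & \cite{Strassen}\\
$\fmt333$ & 23 & \cite{Laderman}\\
$\fmt555$ & 93 & \cite{MP}\\
$\fmt666$ & 153 & \cite{MP}\\
$\fmt456$ & 90 & \cite{KW}\\
$\fmt457$ & 104 & \cite{KW}\\
$\fmt467$ & 123 & \cite{KW}\\
$\fmt556$ & 110 & \cite{KW}\\
$\fmt557$ & 127 & \cite{KW}\\
$\fmt566$ & 130 & \cite{KW}\\
$\fmt567$ & 150 & \cite{KW}\\
$\fmt45{12}$ & 174 & \cite{Per1}\\
$\fmt55{11}$ & 195 & \cite{Per1}
\end{tabular}
\qquad
\begin{tabular}{lrl}
format & $\rho$ & previous count\\ \hline
$\fmt777$ & \textbf{235} & 250 \cite{Sed7}; 245 over $\mathbb{F}_2$ \cite{MGLM}\\
$\fmt999$ & \textbf{473} & 486 \cite{Per2}\\
$\fmt{10}{10}{10}$ & \textbf{635} & 651 \cite{Cat}\\
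$\fmt{11}{11}{11}$ & \textbf{831} & 873 \cite{Cat}\\
$\fmt{13}{13}{13}$ & \textbf{1333} & 1421 \cite{Per1}\\
$\fmt477$ & \textbf{142} & 144 \cite{KW}\\
$\fmt577$ & \textbf{173} & 176 \cite{KW}\\
$\fmt578$ & \textbf{196} & 204 \cite{Per1}\\
$\fmt667$ & \textbf{177} & 183 \cite{KW}\\
$\fmt677$ & \textbf{204} & 215, see \cite{KW}\\
$\fmt77{10}$ & \textbf{328} & 345 \cite{Per1}\\
$\fmt79{11}$ & \textbf{453} & 478 \cite{Per1}\\
$\fmt9{10}{10}$ & \textbf{576} & 597 \cite{Per1}
\end{tabular}
\caption{Some counts that Equation~\eqref{eq:rho} recovers (left) and some that it improves (right). The previous counts are the best known to us; the online catalogue~\cite{Cat} is updated frequently.}\label{tab:ranks}
\end{table}

Table~\ref{tab:ranks} compares $\rho$ with the literature.
The left half contains counts that were obtained separately, most of them by long searches; we first guessed Equation~\eqref{eq:rho} from the values of Moosbauer and Poole~\cite{MP} and of Kauers and Wood~\cite{KW}.
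The right half contains new bounds.
As $\log_7 235<2.8057<\log_2 7$, the $7{\times}7$ algorithm has a smaller exponent than Strassen's, over every ring.

Several closed formulas were known before.
Hopcroft and Kerr~\cite{HK} treat the formats with a side equal to~$2$.
For $n{\times}n$ matrices, S\'ykora~\cite{Sykora} uses $n^3-(n-1)^2$ multiplications, and Grochow and Moore~\cite{GM} use $n^3-n+1$.
The closest work is Pan's trilinear aggregation~\cite{Pan72,Pan80,Pan84}, from which we take our basic identity.
By aggregating two terms at a time, Pan obtains $n^3/2+9n^2/4+O(n)$ multiplications for even~$n$.
Here $\rho(n,n,n)=\lfloor(n^3+3n^2-3n+1)/2\rfloor$, and the three dimensions are arbitrary.

The bound $\rho$ is not the best one in every format.
It gives $50$, $340$ and $1062$ for square matrices of sizes $4$, $8$ and $12$, where $48$, $336$ and $1040$ are known over the rationals~\cite{DPS,Cat}, and it is often beaten when a side is $2$ or~$3$.
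For large sizes, aggregating three terms at a time is better: see~\cite{Pan84,SZ}, and~\cite[Table~4]{SB} for recent counts.
We obtain no new bound on the exponent of matrix multiplication.

Section~\ref{sec:framework} recalls the framework and Pan's identity.
Section~\ref{sec:blueprint} writes the matrix product as a sum of $\ell mn$ terms that come in two families.
Section~\ref{sec:algorithm} aggregates these families at no cost and proves the main theorem.
Section~\ref{sec:slp} describes the coefficients and gives straight-line programs.
The periodic variant is in Appendix~\ref{sec:periodic}.

\section{Tensor decompositions and trilinear aggregation}\label{sec:framework}

\subsection{Trilinear representation of an algorithm}

Throughout, $\ell,m,n$ are positive integers, and $\A=(a_{ij})$, $\B=(b_{jk})$, $\Cm=(c_{ki})$ are matrices of indeterminates of sizes $\ell{\times}m$, $m{\times}n$, $n{\times}\ell$.
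Vectors are columns and $\langle x,y\rangle=x\tr y$.
We write $\ind{P}$ for $1$ if the statement $P$ holds and $0$ otherwise.

\begin{definition}
A \emph{tensor decomposition} $\FMM{\ell}{m}{n}{r}$ over a commutative ring $R$ is an identity
\begin{equation}\label{eq:decomposition}
\Trace(\A\B\Cm)=\sum_{t=1}^{r}\alpha_t(\A)\,\beta_t(\B)\,\gamma_t(\Cm),
\end{equation}
where $\alpha_t,\beta_t,\gamma_t$ are linear forms with coefficients in $R$.
\end{definition}

The coefficient of $c_{ki}$ in Equation~\eqref{eq:decomposition} expresses $(\A\B)_{ik}$ as a linear combination of the $r$ products $\alpha_t(\A)\beta_t(\B)$.
The entries of $\A$ always stay on the left of those of $\B$.
The algorithm is therefore valid over every associative $R$-algebra, and over every ring if $R=\Z$.
In particular it can be applied recursively to blocks.

The classical algorithm has $\ell mn$ terms.
The next lemma recognizes other decompositions of that length.

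\begin{lemma}\label{lem:dual}
For $1\leq t\leq\ell mn$, let $\lambda_t=x_t\otimes y_t\otimes z_t$ and $\mu_t=\hat x_t\otimes\hat y_t\otimes\hat z_t$ belong to $R^\ell\otimes R^m\otimes R^n$.
If $\langle\lambda_{t'},\mu_t\rangle=\ind{t'=t}$ for all $t$ and $t'$, then
\[
\Trace(\A\B\Cm)=\sum_{t}\,(x_t\tr\A\hat y_t)\,(y_t\tr\B\hat z_t)\,(z_t\tr\Cm\hat x_t).
\]
\end{lemma}

\begin{proof}
Let $\Lambda$ and $M$ be the square matrices with columns $\lambda_t$ and $\mu_t$.
By assumption $\Lambda\tr M$ is the identity, hence so is $\Lambda M\tr=\sum_t\lambda_t\mu_t\tr$.
The entry of this last matrix in row $(i,j,k)$ and column $(i',j',k')$ is the coefficient of $a_{ij'}b_{jk'}c_{ki'}$ in the sum of the statement.
\end{proof}

\subsection{Aggregating two terms}

Pan's aggregation~\cite{Pan72,Pan84} replaces two terms $\alpha^+\beta^+\gamma^+$ and $\alpha^-\beta^-\gamma^-$ by a single product.
With $\alpha=\alpha^++\alpha^-$, $\beta=\beta^++\beta^-$ and $\gamma=\gamma^++\gamma^-$, expanding gives
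\begin{equation}\label{eq:pan}
\alpha\beta\gamma=\alpha^+\beta^+\gamma^++\alpha^-\beta^-\gamma^-
+\alpha\cdot\beta^+\gamma^-+\beta\cdot\gamma^+\alpha^-+\gamma\cdot\alpha^+\beta^-.
\end{equation}
We call the first two summands \emph{pure} and the last three \emph{mixed}.
In Pan's algorithms, the mixed summands are either subtracted, which takes further multiplications, or cancelled by padding the blocks of the matrices so that their rows or columns sum to zero.
For small matrices this overhead cancels most of the gain.
This leads to the following question.

\begin{question}\label{q:main}
Is there a decomposition with $\ell mn$ terms, most of which can be aggregated in pairs in such a way that the mixed summands cancel by themselves?
\end{question}

We construct such a decomposition in the next section.

\section{A checkerboard as a blueprint of the decomposition}\label{sec:blueprint}

\subsection{Two periodic sequences of vectors}

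\begin{notation}\label{not:vectors}
Let $d\geq1$, let $\varepsilon_1,\dots,\varepsilon_d$ be the canonical basis of $\Z^d$, and put $\varepsilon_0=0$.
For an integer $x$ with residue $\xi\in\{0,\dots,d\}$ modulo $d+1$, define
\[
e_x=\varepsilon_\xi,\qquad s_{x+1}=\varepsilon_0+\varepsilon_1+\dots+\varepsilon_\xi,\qquad \delta_x=s_{x+1}-s_x .
\]
These sequences have period $d+1$.
We use them for $d=\ell$, $m$ and $n$, and the position of a vector in a formula determines~$d$.
For instance, in $s_x\tr\A e_y$ the vector $s_x$ has period $\ell+1$ and the vector $e_y$ has period $m+1$.
\end{notation}

The $d+1$ values of $e_x$ are the vertices of a simplex, and so are those of $s_x$.
The use of $d+1$ vectors in dimension $d$ and of their differences already appears in~\cite{GM}.

We have $\delta_x=\varepsilon_\xi$ if $\xi\neq0$, and $\delta_x=-(\varepsilon_1+\dots+\varepsilon_d)$ if $\xi=0$.
Thus $\langle\delta_x,e_y\rangle=\ind{x\equiv y}-\ind{x\equiv0}$, where congruences are modulo $d+1$, and
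\begin{equation}\label{eq:pairing}
\langle\delta_x,e_y-e_z\rangle=\ind{x\equiv y}-\ind{x\equiv z}.
\end{equation}

\begin{definition}\label{def:intervals}
To an interval of integers $J=[x,y]$, of \emph{length} $y-x$, we attach four vectors of $\Z^d$:
\begin{align*}
\lambda^+(J)&=\delta_y, & \mu^+(J)&=e_y-e_x,\\
\lambda^-(J)&=s_{y+1}-s_x=\delta_x+\dots+\delta_y, & \mu^-(J)&=e_x-e_{x-1}.
\end{align*}
The interval is \emph{admissible for the sign $+$} if its length is in $[1,d]$, and \emph{admissible for the sign $-$} if its length is in $[0,d-1]$.
\end{definition}

Note that $\mu^+(J)=0$ if $J$ has length $0$, and that $\lambda^-(J)=0$ if $J$ has length $d$.
We shall only need the inner products of these vectors when one interval contains the other.

\begin{lemma}\label{lem:nested}
Let $J'=[x',y']$ be admissible for a sign $\sigma'$ and let $J=[x,y]$ be admissible for a sign $\sigma$.
Put $a=y'-y$, $b=x-x'$ and $\pi=\langle\lambda^{\sigma'}(J'),\mu^{\sigma}(J)\rangle$.
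\begin{enumerate}
\item If $(\sigma',\sigma)=(+,+)$ and $ab\geq0$, then $\pi=\ind{a=0}$.
\item If $(\sigma',\sigma)=(-,-)$ and $ab\geq0$, then $\pi=\ind{b=0}$.
\item If $(\sigma',\sigma)=(+,-)$, and either $a,b\geq1$ or $a,b\leq0$, then $\pi=0$.
\item If $(\sigma',\sigma)=(-,+)$, and either $a,b\geq0$ or $a,b\leq-1$, then $\pi=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h$ and $h'$ be the lengths of $J$ and $J'$, and let $g=y'-x$.
Then $g=h+a=h'-b$.
When $ab\geq0$, the integer $g$ lies between $h$ and $h'$, and $|a|$ and $|b|$ are at most $|h'-h|$.
In each case we compute $\pi$ with Equation~\eqref{eq:pairing}.
\begin{enumerate}
\item Here $\pi=\ind{a\equiv0}-\ind{g\equiv0}$.
As $h,h'\in[1,d]$, we have $g\in[1,d]$ and $|a|<d$.
So $\pi=\ind{a=0}$.
\item Here $\pi=\sum_{z=x'}^{y'}\bigl(\ind{z\equiv x}-\ind{z+1\equiv x}\bigr)=\ind{b\equiv0}-\ind{g+1\equiv0}$.
As $h,h'\in[0,d-1]$, we have $g+1\in[1,d]$ and $|b|<d$.
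So $\pi=\ind{b=0}$.
\item Here $\pi=\ind{g\equiv0}-\ind{g+1\equiv0}$, with $h'\in[1,d]$ and $h\in[0,d-1]$.
If $a,b\geq1$ then $h+1\leq g\leq h'-1$.
If $a,b\leq0$ then $h'\leq g\leq h$.
In both situations $1\leq g\leq d-1$, so $\pi=0$.
\item Here $\pi=\#\{z\in J':z\equiv y\}-\#\{z\in J':z\equiv x\}$.
If $a,b\geq0$, then $J'$ contains $x$ and $y$ and has at most $d$ elements, so both numbers are $1$.
If $a,b\leq-1$, then every $z\in J'$ satisfies $x<z<y\leq x+d$, so both numbers are $0$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Two families of terms}

For an integer $x$ we write $\bar x=-1-x$.
To a point $t=(i,j,k)$ of $\Z^3$ we attach three intervals,
\begin{equation}\label{eq:intervals}
U_t=[\kb,i],\qquad V_t=[\ib,j],\qquad W_t=[\jb,k],
\end{equation}
to be used with $d=\ell$, $d=m$ and $d=n$ respectively.
Their lengths are
\begin{equation}\label{eq:lengths}
u=k+i+1,\qquad v=i+j+1,\qquad w=j+k+1 .
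\end{equation}
The map $t\mapsto(u,v,w)$ is a bijection from $\Z^3$ onto the integer triples of odd sum.
Its inverse is given by $i=(u+v-w-1)/2$, $j=(v+w-u-1)/2$ and $k=(w+u-v-1)/2$.

\begin{definition}\label{def:box}
The \emph{box} $\mathcal{B}$ is the set of $t\in\Z^3$ with $0\leq u\leq\ell$, $0\leq v\leq m$ and $0\leq w\leq n$.
We also set
\[
\Omega^+=\{t\in\mathcal{B}:u>0,\ v>0,\ w>0\},\qquad
\Omega^-=\{t\in\mathcal{B}:u<\ell,\ v<m,\ w<n\},\qquad
\Omega=\Omega^+\cup\Omega^-.
\]
\end{definition}

\begin{lemma}\label{lem:count}
We have $|\Omega^+|+|\Omega^-|=\ell mn$ and $|\Omega|=\rho(\ell,m,n)$.
\end{lemma}

\begin{proof}
In the coordinates $(u,v,w)$, the set $\Omega^+$ consists of the points of odd sum in $[1,\ell]\times[1,m]\times[1,n]$.
Adding $(1,1,1)$ maps $\Omega^-$ onto the points of even sum in the same set.
This gives the first equality.
The intersection $\Omega^+\cap\Omega^-$ consists of the points of odd sum in $[1,\ell-1]\times[1,m-1]\times[1,n-1]$.
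The corner $(1,1,1)$ has odd sum, so there are $\lceil(\ell-1)(m-1)(n-1)/2\rceil$ of them.
\end{proof}

For $t\in\mathcal{B}$ and a sign $\sigma$, we define three linear forms:
\[
\alpha_t^\sigma=\lambda^\sigma(U_t)\tr\A\,\mu^\sigma(V_t),\qquad
\beta_t^\sigma=\lambda^\sigma(V_t)\tr\B\,\mu^\sigma(W_t),\qquad
\gamma_t^\sigma=\lambda^\sigma(W_t)\tr\Cm\,\mu^\sigma(U_t).
\]
Written out, they are
\begin{equation}\label{eq:forms}
\begin{aligned}
\alpha_t^+&=\delta_i\tr\A\,(e_j-e_{\ib}), &\qquad \alpha_t^-&=(s_{i+1}-s_{\kb})\tr\A\,(e_{\ib}-e_{\ib-1}),\\
\beta_t^+&=\delta_j\tr\B\,(e_k-e_{\jb}), & \beta_t^-&=(s_{j+1}-s_{\ib})\tr\B\,(e_{\jb}-e_{\jb-1}),\\
\gamma_t^+&=\delta_k\tr\Cm\,(e_i-e_{\kb}), & \gamma_t^-&=(s_{k+1}-s_{\jb})\tr\Cm\,(e_{\kb}-e_{\kb-1}).
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:pure}
We have
$\displaystyle\Trace(\A\B\Cm)=\sum_{t\in\mathcal{B}}\bigl(\alpha_t^+\beta_t^+\gamma_t^++\alpha_t^-\beta_t^-\gamma_t^-\bigr)$.
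\end{proposition}

\begin{proof}
By the note after Definition~\ref{def:intervals}, the term $\alpha_t^\sigma\beta_t^\sigma\gamma_t^\sigma$ is zero unless $t\in\Omega^\sigma$.
By Lemma~\ref{lem:count}, this leaves $\ell mn$ terms.
For $t\in\Omega^\sigma$, the three intervals of $t$ are admissible for $\sigma$.
Put
\[
\lambda_t^\sigma=\lambda^\sigma(U_t)\otimes\lambda^\sigma(V_t)\otimes\lambda^\sigma(W_t),\qquad
\mu_t^\sigma=\mu^\sigma(U_t)\otimes\mu^\sigma(V_t)\otimes\mu^\sigma(W_t).
\]
Let $t'\in\Omega^{\sigma'}$ and $t\in\Omega^\sigma$.
By Lemma~\ref{lem:dual}, it suffices to show that $\langle\lambda_{t'}^{\sigma'},\mu_t^\sigma\rangle$ is $1$ when $(t',\sigma')=(t,\sigma)$ and is $0$ otherwise.

This inner product is the product $\pi_U\pi_V\pi_W$ of three numbers of the kind studied in Lemma~\ref{lem:nested}.
Write $t'-t=(I,J,K)$.
By Equation~\eqref{eq:intervals}, the pair $(a,b)$ of that lemma is
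\begin{equation}\label{eq:pairs}
(I,K)\ \text{ for }\pi_U,\qquad (J,I)\ \text{ for }\pi_V,\qquad (K,J)\ \text{ for }\pi_W .
\end{equation}
Thus any two of the integers $I,J,K$ form the pair of one of the three factors.

\emph{Different signs.}
Among three integers, two are both $\geq1$ or both $\leq0$.
Likewise, two are both $\geq0$ or both $\leq-1$.
By case~3 or case~4 of the lemma, one of the three factors is zero.

\emph{Equal signs.}
If $t'=t$, all three factors are $1$ by case~1 or case~2.
Suppose that $t'\neq t$ and that no factor is zero.
For the sign $+$, case~1 gives
\[
I\neq0\Rightarrow IK<0,\qquad K\neq0\Rightarrow KJ<0,\qquad J\neq0\Rightarrow JI<0 .
\]
For the sign $-$, case~2 gives
\[
K\neq0\Rightarrow IK<0,\qquad I\neq0\Rightarrow JI<0,\qquad J\neq0\Rightarrow KJ<0 .
\]
One of $I,J,K$ is non-zero.
Following the implications around the cycle, we find in both cases that $IK$, $JI$ and $KJ$ are all negative.
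This is impossible, since their product is $(IJK)^2$.
\end{proof}

It remains to aggregate the two terms that sit at the same point of the box.

\section{An integer tensor decomposition for every format}\label{sec:algorithm}

For $(i,j,k)\in\Z^3$, consider the three linear forms
\begin{equation}\label{eq:potentials}
\begin{aligned}
F(i,j,k)&=(s_i-s_{\kb})\tr\,\A\,(e_j-e_{\ib}),\\
G(i,j,k)&=(s_j-s_{\ib})\tr\,\B\,(e_k-e_{\jb}),\\
H(i,j,k)&=(s_k-s_{\jb})\tr\,\Cm\,(e_i-e_{\kb}).
\end{aligned}
\end{equation}
The factors of our algorithm are their finite differences.
For $t=(i,j,k)$, let
\begin{equation}\label{eq:differences}
\begin{aligned}
\alpha_t&=F(i+1,j,k)-F(i,j,k),\\
\beta_t&=G(i,j+1,k)-G(i,j,k),\\
\gamma_t&=H(i,j,k+1)-H(i,j,k).
\end{aligned}
\end{equation}
The following theorem answers Question~\ref{q:main}.

\begin{theorem}\label{thm:main}
For all positive integers $\ell,m,n$, we have
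\begin{equation}\label{eq:main}
\Trace(\A\B\Cm)=\sum_{t\in\Omega}\alpha_t\,\beta_t\,\gamma_t .
\end{equation}
Consequently, over any ring, an $\ell{\times}m$ matrix and an $m{\times}n$ matrix can be multiplied by a non-commutative bilinear algorithm with $\ell mn-\lceil(\ell-1)(m-1)(n-1)/2\rceil$ multiplications.
\end{theorem}

\begin{proof}
The sequences $s$ and $e$ are periodic, and $i-\kb=u$, $j-\ib=v$, $k-\jb=w$.
Therefore
\begin{equation}\label{eq:vanish}
\begin{aligned}
F&=0&&\text{if }u\in\{0,\ell+1\}\text{ or }v\in\{0,m+1\},\\
G&=0&&\text{if }v\in\{0,m+1\}\text{ or }w\in\{0,n+1\},\\
H&=0&&\text{if }w\in\{0,n+1\}\text{ or }u\in\{0,\ell+1\}.
\end{aligned}
\end{equation}
Adding $1$ to $i$ adds $1$ to $u$ and $v$ and leaves $w$ unchanged.
In the same way $j$ acts on $(v,w)$, and $k$ acts on $(w,u)$.

\emph{The sum can be extended to the whole box.}
At a point of $\mathcal{B}\setminus\Omega$, one of the three lengths is $0$ and another one takes its largest value.
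Suppose that these two lengths are $u$ and $v$, in either order.
Then $F(i,j,k)=F(i+1,j,k)=0$ by Equation~\eqref{eq:vanish}, so $\alpha_t=0$.
If they are $v$ and $w$ then $\beta_t=0$, and if they are $w$ and $u$ then $\gamma_t=0$.
We may thus sum over $\mathcal{B}$ instead of $\Omega$.

\emph{Each product is an aggregate.}
Since $\overline{i+1}=\ib-1$, we have
\begin{align*}
\alpha_t&=(s_{i+1}-s_{\kb})\tr\A\,(e_j-e_{\ib-1})-(s_i-s_{\kb})\tr\A\,(e_j-e_{\ib})\\
&=\delta_i\tr\A\,(e_j-e_{\ib})+(s_{i+1}-s_{\kb})\tr\A\,(e_{\ib}-e_{\ib-1})=\alpha_t^++\alpha_t^- .
\end{align*}
The same computation gives $\beta_t=\beta_t^++\beta_t^-$ and $\gamma_t=\gamma_t^++\gamma_t^-$.
We apply Equation~\eqref{eq:pan} at each point of $\mathcal{B}$.
By Proposition~\ref{prop:pure}, the pure summands add up to $\Trace(\A\B\Cm)$.

\emph{The mixed summands cancel.}
By Equation~\eqref{eq:forms}, the product $\beta_t^+\gamma_t^-$ depends only on $(j,k)$.
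Fix $(j,k)$.
The integers $i$ such that $(i,j,k)\in\mathcal{B}$, if there are any, form an interval $[i_0,i_1]$.
At $i_0$ we have $u=0$ or $v=0$.
At $i_1+1$ we have $u=\ell+1$ or $v=m+1$.
By Equation~\eqref{eq:vanish},
\[
\sum_{i=i_0}^{i_1}\alpha_{(i,j,k)}=F(i_1+1,j,k)-F(i_0,j,k)=0 .
\]
Hence $\sum_{t\in\mathcal{B}}\alpha_t\beta_t^+\gamma_t^-=0$.
Likewise $\gamma_t^+\alpha_t^-$ depends only on $(k,i)$, and the sum of $\beta_t$ over $j$ telescopes to zero.
Finally $\alpha_t^+\beta_t^-$ depends only on $(i,j)$, and the sum of $\gamma_t$ over $k$ telescopes to zero.

This proves Equation~\eqref{eq:main}.
Its coefficients are integers, and it has $\rho(\ell,m,n)$ terms by Lemma~\ref{lem:count}.
\end{proof}

\begin{example}
For $\ell=m=n=2$, we have $(e_0,e_1,e_2)=(0,\varepsilon_1,\varepsilon_2)$ and $(s_0,s_1,s_2)=(\varepsilon_1+\varepsilon_2,0,\varepsilon_1)$.
The seven points of $\Omega$ give the following terms:
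\[
\begin{array}{cc|ccc}
(u,v,w)&(i,j,k)&\alpha_t&\beta_t&\gamma_t\\ \hline
(1,1,1)&(0,0,0)&a_{11}+a_{22}&b_{11}+b_{22}&c_{11}+c_{22}\\
(0,1,0)&(0,0,-1)&a_{11}+a_{21}&b_{11}-b_{12}&-c_{22}\\
(1,0,0)&(0,-1,0)&a_{11}-a_{12}&-b_{22}&c_{11}+c_{21}\\
(0,0,1)&(-1,0,0)&-a_{22}&b_{11}+b_{21}&c_{11}-c_{12}\\
(2,1,2)&(0,0,1)&a_{12}+a_{22}&b_{22}-b_{21}&-c_{11}\\
(1,2,2)&(0,1,0)&a_{22}-a_{21}&-b_{11}&c_{12}+c_{22}\\
(2,2,1)&(1,0,0)&-a_{11}&b_{12}+b_{22}&c_{22}-c_{21}
\end{array}
\]
This is Strassen's algorithm, up to the signs of the off-diagonal entries.
\end{example}

\begin{remark}\label{rem:cyclic}
When $\ell=m=n$, the rotation $(i,j,k)\mapsto(j,k,i)$ preserves $\Omega$, and Equation~\eqref{eq:potentials} shows that $\beta_{(i,j,k)}$ and $\gamma_{(i,j,k)}$ have the same coefficients as $\alpha_{(j,k,i)}$ and $\alpha_{(k,i,j)}$ respectively.
So, for every $n$, the stabilizer of the decomposition contains the cyclic permutation of the three factors.
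\end{remark}

\section{LRP representation and straight-line programs}\label{sec:slp}

\subsection{Coefficients and type}

The \textsc{lrp} representation~\cite{DPS} of an algorithm consists of three matrices.
The rows of $\mathsf{L}$ and $\mathsf{R}$ list the coefficients of the forms $\alpha_t$ and $\beta_t$, and the columns of $\mathsf{P}$ list those of the forms $\gamma_t$.
The \emph{rank} of one of these forms is the rank of its matrix of coefficients.
For $\alpha_t$, this matrix is
\begin{equation}\label{eq:coeffs}
(s_{i+1}-s_i)\,e_j\tr+(s_i-s_{\kb})\,e_{\ib}\tr+(s_{\kb}-s_{i+1})\,e_{\ib-1}\tr .
\end{equation}
The matrices of $\beta_t$ and $\gamma_t$ are obtained by rotating $(i,j,k)$ and $(\ell,m,n)$.

\begin{lemma}\label{lem:type}
The entries of $\mathsf{L}$, $\mathsf{R}$ and $\mathsf{P}$ belong to $\{-1,0,1\}$.
For $t\in\Omega$, the form $\alpha_t$ has rank $2$ if $0<u<\ell$ and $0<v<m$, and has rank $1$ otherwise.
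The corresponding statements hold for $\beta_t$ with $(v,w)$ and for $\gamma_t$ with $(w,u)$.
\end{lemma}

\begin{proof}
The three left factors in Equation~\eqref{eq:coeffs} are the sides of a triangle with vertices $s_{i+1}$, $s_i$, $s_{\kb}$.
Each column of the matrix is the sum of some of these sides.
It is therefore zero or a difference of two vertices, and the vertices have entries in $\{0,1\}$.

Suppose that $0<u<\ell$ and $0<v<m$.
Then $s_{\kb},s_i,s_{i+1}$ are three distinct vertices of a simplex, and so are $e_j,e_{\ib},e_{\ib-1}$.
The rank-one forms $F(i+1,j,k)$ and $F(i,j,k)$ then have independent left factors and independent right factors, so their difference has rank~$2$.
At any other point of $\Omega^+$, the first of these forms is zero and the second is not.
At any other point of $\Omega^-$, the second is zero and the first is not.
\end{proof}

The \emph{type} of a decomposition is the polynomial $\sum_tX^{\operatorname{rank}\alpha_t}Y^{\operatorname{rank}\beta_t}Z^{\operatorname{rank}\gamma_t}$.
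When $\ell,m,n$ are odd, half of the integer triples $(u,v,w)$ in the interior of each face of the box have odd sum.
Lemma~\ref{lem:type} then gives the type
\begin{multline*}
\tfrac12(\ell-1)(m-1)(n-1)\,X^2Y^2Z^2+(\ell-1)(m-1)\,X^2YZ+(m-1)(n-1)\,XY^2Z\\
+(n-1)(\ell-1)\,XYZ^2+(\ell+m+n-2)\,XYZ .
\end{multline*}
For $\FMM777{235}$ it is $108\,X^2Y^2Z^2+36\,(X^2YZ+XY^2Z+XYZ^2)+19\,XYZ$.

\subsection{Straight-line programs for square matrices}

Let $\ell=m=n\geq2$ and $\rho=\rho(n,n,n)$.
We count subtractions as additions and we do not count changes of sign.

\begin{proposition}\label{prop:slp}
The algorithm of Theorem~\ref{thm:main} for $n{\times}n$ matrices can be carried out with $\rho$ multiplications and at most $4\rho+8n^2+12n+9$ additions.
\end{proposition}

\begin{proof}
In the following program, all indices of tables are taken modulo $n+1$.
\begin{enumerate}
\item Compute the partial sums $S[x,y]=s_x\tr\A e_y$ of the columns of $\A$, with $n(n-1)$ additions.
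The values $D[x,y]=\delta_x\tr\A e_y$ then cost nothing, since each is zero, an entry of $\A$, or $-S[0,y]$.
\item Compute $\theta[i]=S[i,\ib]-S[i+1,\ib-1]$, with $n+1$ additions.
\item Compute $Q[k,i]=\theta[i]+S[\kb,\ib-1]-S[\kb,\ib]$, with $2(n+1)^2$ additions.
\item For $t=(i,j,k)$ in $\Omega$, compute $D[i,j]+Q[k,i]$, with $\rho$ additions.
\end{enumerate}
By Equation~\eqref{eq:coeffs}, the last step returns $\alpha_t$.
So $\mathsf{L}$ is applied with at most $\rho+3n^2+4n+3$ additions.
By Remark~\ref{rem:cyclic}, the same holds for $\mathsf{R}$ and $\mathsf{P}\tr$.

The transposition principle~\cite{KKB} states that if an $r{\times}c$ matrix with no zero row and no zero column can be applied with $a$ additions, then its transpose can be applied with $a+r-c$ additions.
The $\rho{\times}n^2$ matrix $\mathsf{P}\tr$ has no zero row by Lemma~\ref{lem:type}.
It has no zero column, because every entry of $\Cm$ occurs in $\Trace(\A\B\Cm)$.
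The total is at most $3(\rho+3n^2+4n+3)+\rho-n^2$.
\end{proof}

Applied recursively to $N{\times}N$ matrices, where $N$ is a power of $n$, these programs perform at most
\[
\left(1+\frac{4\rho+8n^2+12n+9}{\rho-n^2}\right)N^{\log_n\rho}
\]
ring operations.
This is at most $8.67\,N^{2.8057}$ for $n=7$ and at most $7.49\,N^{2.8028}$ for $n=10$.
No division and no change of basis is needed.

\section{Conclusion}

One identity, Equation~\eqref{eq:main}, gives the counts of Strassen, of Laderman and of Moosbauer and Poole, together with many rectangular counts found by flip graph searches.
It also goes beyond these searches, in particular for $7{\times}7$ matrices.
We have only matched the numbers of multiplications: we do not claim that our decompositions lie in the same isotropy orbits as the earlier ones.

Two directions seem natural.
First, the new decompositions can serve as starting points for searches in formats that are hard to reach from the classical algorithm.
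Second, the construction does not account for the $48$ multiplications of~\cite{AlphaEvolve,DPS}.
Our savings come from the interior points of the box, and Appendix~\ref{sec:periodic} shows that gluing two opposite faces saves more, at the price of a denominator such as~$2$.
That gluing needs one long side.
We do not know whether a gluing exists for square formats.

\appendix

\section{A periodic variant for long formats}\label{sec:periodic}

In Theorem~\ref{thm:main}, an interior point of the box carries two pure terms, while a point on a face carries at most one.
Removing two faces would thus save further multiplications.

\begin{question}
Can the direction $w$ of the box be closed into a circle?
\end{question}

We answer positively when the length of the circle is compatible with the two other periods.

\begin{theorem}\label{thm:periodic}
Let $T$ be a positive common multiple of $\ell+1$ and $m+1$, and let $n=2T$.
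Let $R$ be a commutative ring containing an element $\tau$ such that $\tau$ and $\tau-1$ are invertible.
Then there is a tensor decomposition $\FMM{\ell}{m}{n}{r}$ over $R$ with
\[
r=\bigl((\ell+1)(m+1)-2\bigr)\,T=\ell mn-\frac{(\ell-1)(m-1)\,n}{2}.
\]
\end{theorem}

One can take $\tau=-1$ whenever $2$ is invertible, and a suitable $\tau$ exists in every field other than $\mathbb{F}_2$.
Here are some values.
\[
\begin{array}{l|ccccc}
\text{format}&\fmt44{10}&\fmt55{12}&\fmt37{16}&\fmt66{14}&\fmt77{16}\\ \hline
\text{Theorem~\ref{thm:main}}&119&212&246&341&514\\
\text{Theorem~\ref{thm:periodic}}&115&204&240&329&496
\end{array}
\]
The count $115$ was found by a search in~\cite{Per1}.
That paper gives $208$ for $\fmt55{12}$; we believe that $204$ has since been reached by search as well, and we do not claim this value as new.

\subsection{The decomposition}

We keep the vectors of Notation~\ref{not:vectors} in dimensions $\ell$ and $m$, and we replace those in dimension $n=2T$.
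For an integer $x=\xi+hT$ with $0\leq\xi<T$, define the following vectors of $R^{n}$:
\[
f_x=\tau^{h}\varepsilon_{1+\xi},\qquad f_x^*=\tau^{-h}\varepsilon_{1+\xi},\qquad
g_x=\tau^{h}\varepsilon_{T+1+\xi},\qquad g_x^*=\tau^{-h}\varepsilon_{T+1+\xi},
\]
\[
\varphi_x=\frac{f_x+\dots+f_{x+T-1}}{\tau-1},\qquad
\chi_x=\frac{g^*_{x-T}+\dots+g^*_{x-1}}{1-\tau}.
\]
They satisfy $\varphi_{x+1}-\varphi_x=f_x$ and $\chi_{x+1}-\chi_x=g_x^*$.
We keep $F$ as in Equation~\eqref{eq:potentials} and we set
\[
G(i,j,k)=(s_j-s_{\ib})\tr\,\B\,(f_k^*+\chi_j),\qquad
H(i,j,k)=(\varphi_k+g_j)\tr\,\Cm\,(e_i-e_{\kb}).
\]
The forms $\alpha_t,\beta_t,\gamma_t$ are defined by Equation~\eqref{eq:differences}.
They split as before, with the same $\alpha_t^\pm$ and with
\begin{equation}\label{eq:forms2}
\begin{aligned}
\beta_t^+&=\delta_j\tr\B\,(f_k^*+\chi_j), &\qquad \beta_t^-&=(s_{j+1}-s_{\ib})\tr\B\,g_j^*,\\
\gamma_t^+&=f_k\tr\Cm\,(e_i-e_{\kb}), & \gamma_t^-&=(\varphi_{k+1}+g_j)\tr\Cm\,(e_{\kb}-e_{\kb-1}).
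\end{aligned}
\end{equation}

Let $\mathcal{S}$ be the set of $t\in\Z^3$ with $0\leq u\leq\ell$ and $0\leq v\leq m$, with no condition on $w$.
The translation $\Theta:(i,j,k)\mapsto(i-T,j+T,k+T)$ fixes $u$ and $v$ and adds $2T$ to $w$.
It does not change the vectors of dimensions $\ell$ and $m$, because $T$ is a multiple of their periods.
Hence it fixes $\alpha_t^\pm$, divides $\beta_t^\pm$ by $\tau$ and multiplies $\gamma_t^\pm$ by $\tau$.
Every summand of Equation~\eqref{eq:pan} is thus well defined on the set of orbits $\mathcal{S}/\Theta$.
We claim that
\begin{equation}\label{eq:periodic}
\Trace(\A\B\Cm)=\sum_{t\in\mathcal{S}/\Theta}\alpha_t\,\beta_t\,\gamma_t .
\end{equation}
There are $T$ orbits for each pair $(u,v)$, and $\alpha_t=0$ when $(u,v)$ is $(0,m)$ or $(\ell,0)$.
So Equation~\eqref{eq:periodic} implies Theorem~\ref{thm:periodic}.

\subsection{Proof of the decomposition}

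\begin{proof}[Proof of Equation~\eqref{eq:periodic}]
\emph{Mixed summands.}
As before, $\beta_t^+\gamma_t^-$ does not depend on $i$, $\gamma_t^+\alpha_t^-$ does not depend on $j$, and $\alpha_t^+\beta_t^-$ does not depend on $k$.
Each line of $\mathcal{S}$ in the direction $i$, $j$ or $k$ is finite.
Along a line in the direction $i$, the sum of $\alpha_t$ is zero as in the proof of Theorem~\ref{thm:main}.
Along a line in the direction $j$, the length $v$ runs from $0$ to $m$, and $G$ vanishes for $v\in\{0,m+1\}$, so the sum of $\beta_t$ is zero.
Along a line in the direction $k$, the length $u$ runs from $0$ to $\ell$, and $H$ vanishes for $u\in\{0,\ell+1\}$, so the sum of $\gamma_t$ is zero.
No non-trivial power of $\Theta$ maps such a line to itself.
For each direction, we can therefore choose representatives of $\mathcal{S}/\Theta$ that form a union of whole lines.
The three mixed sums are thus zero.

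\emph{Pure summands.}
The term of sign $+$ is zero unless $u>0$ and $v>0$.
The term of sign $-$ is zero unless $u<\ell$ and $v<m$.
This leaves $2\ell mT=\ell mn$ terms.
We fix a representative for each of them and check the hypothesis of Lemma~\ref{lem:dual}.

The first two factors of $\lambda_t^\sigma$ and $\mu_t^\sigma$ are those of Proposition~\ref{prop:pure}.
By Equation~\eqref{eq:forms2}, the third factor is
\[
f_k\ \text{ for }\lambda_t^+,\qquad f_k^*+\chi_j\ \text{ for }\mu_t^+,\qquad
\varphi_{k+1}+g_j\ \text{ for }\lambda_t^-,\qquad g_j^*\ \text{ for }\mu_t^- .
\]
Let $t'=(i',j',k')$ and $t'-t=(I,J,K)$, and write $\langle\lambda_{t'}^{\sigma'},\mu_t^\sigma\rangle=\pi_U\pi_V\pi_W$.
Lemma~\ref{lem:nested} applies to $\pi_U$ and $\pi_V$, with the pairs given in Equation~\eqref{eq:pairs}.
Replacing $t'$ by $\Theta t'$ leaves $\pi_U$ and $\pi_V$ unchanged and multiplies $\pi_W$ by the unit $\tau$.
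To prove that the product is zero, we may therefore move $t'$ in its orbit.
\begin{enumerate}
\item Let $(\sigma',\sigma)=(+,+)$.
Then $\pi_W=\langle f_{k'},f_k^*\rangle$ is zero unless $T$ divides $K$.
In that case we move $t'$ so that $K=0$ and $\pi_W=1$.
Then $\pi_U=\ind{I=0}$, and if $I=0$ then $\pi_V=\ind{J=0}$.
So the product is $1$ for $t'=t$, and is $0$ for distinct orbits.
\item Let $(\sigma',\sigma)=(-,-)$.
Then $\pi_W=\langle g_{j'},g_j^*\rangle$ is zero unless $T$ divides $J$.
In that case we move $t'$ so that $J=0$ and $\pi_W=1$.
Then $\pi_V=\ind{I=0}$, and if $I=0$ then $\pi_U=\ind{K=0}$.
The conclusion is the same.
\item Let $(\sigma',\sigma)=(+,-)$.
Then $\pi_W=\langle f_{k'},g_j^*\rangle=0$.
\item Let $(\sigma',\sigma)=(-,+)$, and suppose that $\pi_U$ and $\pi_V$ are non-zero.
We move $t'$ so that $0\leq I<T$.
Case~4 of Lemma~\ref{lem:nested} forces $J,K\leq-1$.
We apply the same case to $\Theta t'$, for which the differences are $(I-T,J+T,K+T)$ with $I-T\leq-1$.
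It forces $J,K\geq-T$.
Thus $k'+1\leq k\leq k'+T$ and $j-T\leq j'\leq j-1$, and
\[
\pi_W=\langle\varphi_{k'+1},f_k^*\rangle+\langle g_{j'},\chi_j\rangle=\frac1{\tau-1}+\frac1{1-\tau}=0 .
\]
\end{enumerate}
By Lemma~\ref{lem:dual}, the pure summands add up to $\Trace(\A\B\Cm)$.
\end{proof}

\end{document}
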